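# Pairwise Pareto Efficient Fairness under Small Noise: From Almost No Model to Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamani, Forsati, Wang and Mahdavi call a model Pareto efficient fair (PEF) if it is Pareto optimal for the overall loss together with the pairwise gaps between group losses. We determine how many groups this notion can support when the losses carry a little noise. Consider $c$ groups and models in the unit ball of $\mathbb R^d$. Take arbitrary group losses whose differences are bounded along with their first two derivatives. Add to each an independent Gaussian affine function of size $\sigma\le1$, and let the overall loss be their average.

If $c\le d$, almost no model is PEF. If $\sigma=c^{-o(1)}$ and $c\ge(2+\eta)d$ for a fixed $\eta>0$, then with probability tending to one as $c\to\infty$, *every* model is PEF, and exact Pareto descent cannot leave any interior point. The constant $2$ is optimal. For one prescribed model and $\sigma=c^{-s}$ with $0<s<1$, the worst-case threshold is exactly $c/d=(2-s)/(2-2s)$. We also show that sampling noise alone makes all classifiers in a shell around the origin incomparable. This holds for logistic regression with Gaussian-smoothed features, between logarithmically and polynomially many samples per group, and sufficiently many, sufficiently similar groups.

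## 1 Introduction

Fair learning has to balance accuracy against disparities between groups. Kamani et al. [1] propose to keep these goals separate and to look for a Pareto optimal model. For equality of opportunity, equalized odds and disparate mistreatment, their objective vector contains the overall loss and a penalty on the loss gap of every pair of groups. Their algorithm PDO moves along a direction that decreases all these objectives at once.

A main attraction of this framework is that it accepts sensitive features with many values. Such features arise naturally when several attributes are crossed [2]. However, the analysis in [1] assumes that there are fewer objectives than parameters, which allows only about $\sqrt{2d}$ groups. This raises two questions. *How far can the number of groups be increased? And beyond that point, is it the algorithm that fails, or the notion itself?*

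Pareto dominance is known to weaken as objectives are added [3], and Ilienko and Jin [4] locate the transition for a finite sample of uniform points in a cube. Counts of linear orderings [5, 6] treat infinitesimal moves from one point under symmetry assumptions. Our setting has a continuum of models, adversarial nonlinear losses, and $\binom c2$ objectives determined by only $c$ numbers. To our knowledge, no threshold for global efficiency was known in it.

We show that the notion itself fails, and we locate the failure. For noise of size $1/\log c$ and any fixed $\eta>0$, the following statements hold with probability tending to one.

| Number of groups | The set of PEF models |
|---|---|
| $c\le d$ | has measure zero |
| $c\ge(1+\eta)d$ | misses at most an exponentially small fraction of the ball |
| $c<2d$ | is not the whole ball, for some losses |
| $c\ge(2+\eta)d$ | is the whole ball |

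In the last regime, a guarantee that the output is PEF says nothing about the output, whichever algorithm produced it.

**Contributions.**

- For regular losses with noise of size at least $c^{-s}$, we prove that all models are simultaneously PEF once $c/d$ exceeds $2/(1-s)$ by a fixed factor. An affine example shows that the constant is optimal as $s\to0$.
- For a prescribed model, we prove matching upper and lower thresholds for every $s\in(0,1)$. The lower bound uses convex losses.
- We prove a corresponding result for the empirical equality of opportunity objectives of logistic regression with Gaussian-smoothed features. There, nothing is added to the losses.
- We show that the inner problem of PDO needs only $c$ objectives. We also give a tight $O(c^{-2})$ bound on its descent direction, valid without noise and in every dimension.

**Organization.** Section 2 recalls the framework, and Section 3 develops the main estimate. Section 4 states the thresholds, and Section 5 treats logistic regression. Sections 6 and 7 discuss related work and open questions. The proofs are in the appendix.

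## 2 Pareto Efficient Fairness with Many Groups

Let $B$ be the closed unit ball of $\mathbb R^d$. Let $L=(L_1,\dots,L_c)$, with $c\ge2$, be group losses that are $C^2$ on a neighborhood of $B$, and let $\mathcal L$ be the overall loss. For equality of opportunity, $L_i$ is the average loss on the positive examples of group $i$.

### 2.1 Pareto efficient fairness

Let $\phi(z)$ be a strictly increasing function of $|z|$. The objective vector of [1] is
$$\mathbf h(w)=\Big(\mathcal L(w),\ \big(\phi(L_i(w)-L_j(w))\big)_{i<j}\Big).$$

**Definition 1 (Pareto efficient fairness [1]).** A model $w'$ *dominates* $w$ if $\mathbf h(w')\le\mathbf h(w)$ coordinatewise and $\mathbf h(w')\neq\mathbf h(w)$. A model $w\in B$ is *PEF* if no $w'\in B$ dominates it.

**Definition 2.** An ordered pair $(w,w')$ of distinct models is a *$\tau$-contraction* if
$$|L_i(w')-L_j(w')|\le|L_i(w)-L_j(w)|+\tau\|w'-w\|\qquad\text{for all } i,j.$$

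If $w'$ dominates $w$, then $(w,w')$ is a $\tau$-contraction for every $\tau\ge0$. We prove efficiency by excluding contractions. These conclusions therefore persist when further objectives are appended, as they are for equalized odds.

### 2.2 Pareto descent

Take $\phi(z)=z^2/2$ and a differentiable $\mathcal L$. Let $g^*(w)$ be the shortest vector in the convex hull of the gradients of the coordinates of $\mathbf h$. With its inner problem solved exactly, PDO steps along $-g^*(w)$, the direction of [7, 8]. If $g^*(w)\ne0$, a short step decreases every objective. Hence $g^*$ vanishes at every interior PEF model.

**Proposition 1.** *Fix $w$ and label the groups so that $L_1(w)\le\dots\le L_c(w)$. Deleting the penalties of all non-consecutive pairs does not change $g^*(w)$. Moreover,*
$$\|g^*(w)\|\le\frac{\big(L_c(w)-L_1(w)\big)\,\|\nabla L_c(w)-\nabla L_1(w)\|}{(c-1)^2},$$
*and equality is possible for every $c$.*

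*Proof.* See Appendix A.1. ∎

So the number that should be compared with $d$ is $c$, not $1+\binom c2$. Also, for bounded losses with bounded gradients, every model is already $O(c^{-2})$-stationary. The rest of the paper concerns the much stronger property of exact, global efficiency.

## 3 Ruling Out Pareto Improvements

Gaps do not change when a common function is added to all group losses. We therefore measure vectors in $\mathbb R^c$ by the seminorm
$$|x|_*=\min_{a\in\mathbb R}\frac1c\sum_{i=1}^c|x_i-a|\ \le\ \frac{\|x\|}{\sqrt c}.$$

**Definition 3.** $L$ is *$G$-regular* if $|L(w)|_*$, $|DL(w)u|_*$ and $|D^2L(w)[u,v]|_*$ are at most $G$ for all $w,u,v\in B$.

To distinct models $w$ and $w'=w+rv$, where $r>0$ and $\|v\|=1$, we attach the vectors
$$x=L(w),\qquad y=\frac{L(w')-L(w)}r=\int_0^1DL(w+trv)v\,dt,\qquad p=x-y,\qquad q=x+y.\tag{1}$$
If no gap grows, then groups with larger $x_i$ cannot have larger $y_i$. Equivalently, $q_i$ is a 1-Lipschitz function of $p_i$.

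We detect this with a weighted total variation. Let $\pi$ sort $p$ increasingly, with ties broken by index, and put
$$V(p,q)=\sum_{k=1}^{c-1}\omega_k\,|q_{\pi(k+1)}-q_{\pi(k)}|,\qquad\omega_k=\frac{k(c-k)}{c^2}\le\frac14.$$
The function $V(p,\cdot)$ is a seminorm. If $q$ is monotone along $\pi$, then $V(p,q)=c^{-2}\sum_{i<j}|q_i-q_j|$. Consequently,
$$V(p,q)\le\tfrac c2|q|_*\ \text{ for all } q,\qquad V(p,q)\le|q|_*\ \text{ if $q$ is monotone along }\pi.\tag{2}$$

Independent noise makes a small value of $V$ very unlikely.

**Lemma 1.** *Let $(p_i,q_i)$, $1\le i\le c$, be independent random points and let $\tau>0$. Suppose that*
$$\mathbb E\,\sup_{a}\,\mathbb P(a\le q_i\le a+\tau\mid p_i)\le\theta\qquad\text{for all } i.\tag{3}$$
*Then $\mathbb P\big(V(p,q)\le3c\tau\big)\le(C\theta)^{c-1}$ for an absolute constant $C$.*

*Proof.* See Appendix A.2. ∎

**Lemma 2 (No contractions).** *Let $L_1,\dots,L_c$ be independent random functions, let $W\subseteq B$, and let $0<G/c\le\tau\le G$. Suppose that the vectors (1) satisfy (3) for all distinct $w,w'\in W$. Then the probability that $L$ is $G$-regular and $W$ contains a $\tau$-contraction is at most*
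$$(C_0G/\tau)^{2d+1}\,(C_0\theta)^{c-1},$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* See Appendix A.3. ∎

**Remark 1.** Take $\tau=G/c$ and noise of constant size. Each group then contributes a factor of about $1/c$, and each of the $2d$ coordinates of $(w,w')$ contributes a factor of about $c$. This is the source of the threshold $2d$.

## 4 Threshold Analysis

We use smoothed analysis [9]: an adversary chooses the losses, and they are then slightly perturbed.

**Assumption 1.** The group losses are
$$L_i(w)=\bar L_i(w)+\sigma\big(b_i+\langle\xi_i,w\rangle\big).$$
Here $\bar L$ is deterministic and 1-regular, $0<\sigma\le1$, and all $b_i\sim N(0,1)$ and $\xi_i\sim N(0,I_d)$ are independent.

Convexity is not assumed. For $0<s<1$, define
$$T_1(s)=\frac{2-s}{2-2s},\qquad T_2(s)=\frac2{1-s}.$$

**Theorem 1 (Many groups).** *Fix $s\in(0,1)$ and $\eta>0$, and let $c$ be large enough in terms of $s$ and $\eta$. Under Assumption 1, for any overall loss $\mathcal L$, each of the following holds with probability at least $1-3e^{-c/2}$.*

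*(a) If $\sigma\ge c^{-s}$ and $c\ge(1+\eta)T_2(s)d$, then every model in $B$ is PEF.*

*(b) If $\sigma\ge c^{-s}$, $c\ge(1+\eta)T_1(s)d$, and $w\in B$ is prescribed before the noise is drawn, then $w$ is PEF.*

*(c) If $c\ge C\big(d\log(2/\sigma)+1/\sigma\big)$, then for all distinct $w,w'\in B$ the move from $w$ to $w'$ widens some gap by more than $\sigma\|w'-w\|/C$. Here $C$ is an absolute constant.*

*Proof.* See Appendix A.4. ∎

**Remark 2.** In case (a), $g^*$ vanishes throughout the interior of $B$, so exact PDO returns its starting point. The tracing procedure of [1], which keeps the non-dominated points of its trajectories, discards none of their points in $B$. In case (b), Fubini's theorem shows that the expected fraction of $B$ that is not PEF is at most $3e^{-c/2}$.

**Example 1.** Let $\bar L_i(w)=(i/c)\|w\|^2$, and let $\mathcal L$ be the average group loss. Without noise, the only PEF model is $w=0$, which has zero loss and zero gaps. Now take $\sigma=c^{-0.9}$ and $c\ge21d$. With probability tending to one, every model is PEF. This includes a prescribed unit vector, whose largest gap is $1-o(1)$, although $w=0$ still has loss and gaps $o(1)$.

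The noise cannot be made much smaller than Theorem 1 allows. If $\sigma=o\big(1/(c\sqrt{\log c})\big)$, the noise at these two points is $o(1/c)$ in every group with high probability. In that case $0$ dominates the unit vector.

The next theorem gives the converse bounds.

**Theorem 2 (Sharpness).** *Let Assumption 1 hold with $\mathcal L=\frac1c\sum_iL_i$. Limits are taken as $c\to\infty$.*

*(a) If $c\le d$, then for every $\bar L$ each prescribed interior model is almost surely dominated, and the PEF set almost surely has measure zero.*

*(b) If $d<c<2d$ and $\sigma\le1/\log c$, there is an affine $\bar L$ for which some model is dominated with probability $1-o(1)$.*

*(c) Fix $s,\eta\in(0,1)$. If $\sigma=c^{-s}$ and $d<c\le(1-\eta)T_1(s)d$, there are convex losses $\bar L_i$ and a prescribed model that is dominated with probability $1-o(1)$.*

*Proof.* See Appendix A.5. ∎

**Remark 3.** Thus $T_1(s)$ is the exact worst-case threshold for a prescribed model. For $\sigma=1/\log c$, Theorem 1 applies with every fixed $s>0$, so the exact threshold for all models is $2$. For $\sigma=c^{-s}$, the threshold for all models lies between $\max\{2,T_1(s)\}$ and $T_2(s)$. These bounds differ by a factor below $4$.

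**Remark 4.** If $c\le d$, the $c$ gradients retained in Proposition 1 are almost surely linearly independent at a prescribed point. The reduced inner problem of PDO is then strongly convex there. This is the property for which [1] assumes $1+\binom c2<d$. By Theorem 1(b), the range $c\le d$ is asymptotically the largest possible when $\sigma=c^{-o(1)}$.

## 5 Logistic Regression

In a learning problem, the finite sample supplies the noise. We show this for equality of opportunity with the logistic loss $\ell(z)=\log(1+e^{-z})$, one of the settings used in [1].

**Assumption 2.** Group $i$ has $n$ positive examples $X_{ik}=\mu_{ik}+\rho Z_{ik}$, where the $Z_{ik}\sim N(0,I_d)$ are independent. The centers are deterministic, with $\|\mu_{ik}\|\le R$ and $\|\mu_{ik}-\mu_{1k}\|\le\lambda$. The group losses are
$$L_i(w)=\frac1n\sum_{k=1}^n\ell(\langle w,X_{ik}\rangle).$$

The classifier $w=0$ is exceptional. All its gaps vanish, so it dominates every classifier with a larger overall loss. We therefore work in the shell $W_\gamma=\{w:\gamma\le\|w\|\le1\}$. In this section $R,\rho,M>0$ and $\gamma\in(0,1)$ are fixed, and constants may depend on them.

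**Lemma 3.** *If $d\le c$, $\log c\le n\le c^M$ and $c$ is large, then with probability at least $1-e^{-2c}$ the map $L$ is $G$-regular with $G=C\big(\lambda+\sqrt{(\log c)/n}\big)$.*

**Lemma 4.** *If $n\ge2$ and $\tau>0$, then (3) holds for all distinct $w,w'\in W_\gamma$ with $\theta=C\tau\sqrt n+e^{-n/C}$.*

**Theorem 3 (Sampling noise).** *Fix $s\in(0,1)$ and $\eta>0$. There is a constant $C$ with the following property. Suppose that Assumption 2 holds and*
$$c\ge\max\{C,\ (1+\eta)T_2(s)d\},\qquad C\log c\le n\le c^M,\qquad\lambda\sqrt n\le c^s.$$
*Then with probability at least $1-e^{-c}$, every move between distinct classifiers of $W_\gamma$ widens some gap. On this event, for any convex differentiable $\mathcal L$, every $w\in B$ with*
$$\mathcal L(w)<\mathcal L(0)-\gamma\|\nabla\mathcal L(0)\|$$
*is PEF.*

*Proof.* The two lemmas and the theorem are proved in Appendices A.6–A.8. ∎

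**Remark 5.** Apart from the margin $\gamma\|\nabla\mathcal L(0)\|$, being empirically PEF then means only being better than the trivial classifier. If $4R^2n\le c^{2s}$, the centers may be arbitrary points of norm at most $R$. If $\lambda=0$, the groups are statistically identical and the population gaps vanish. Even so, for large $c$, having $c\ge(2+\eta)d$ groups gives the conclusion at every polynomial sample size above $C\log c$.

## 6 Additional Related Work

**Pareto fairness.** Balashankar et al. [10] and Martinez et al. [11] order models by the performance of each group, rather than by gaps. That order retains the signal shared by the groups, which gaps cancel. For example, let $\bar L_i(w)=\|w\|^2$ for all $i$, and prescribe $w$ with $\|w\|>2\sigma\sqrt{\log c}$. With probability at least $1-1/c$, the model $0$ is better than $w$ for every group. Theorem 1 nevertheless applies to this instance.

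**Many objectives.** The results of [3, 4] concern finite sets of candidate solutions. Smoothed analysis has been used to show that discrete problems with a fixed number of objectives have *few* Pareto optima [12]. With a growing number of gap objectives, we find the opposite effect.

**Random orderings.** Cover [5] counted the orderings of $c$ generic vectors that linear functionals can induce, and Kabluchko et al. [6] developed related formulas for Weyl chambers. Suppose the ranking of the groups is uniformly random and independent of the gradients. These counts then give the probability that the gaps have a common descent direction at one point. They are the closest antecedent of Theorem 1(b), but they cover neither distant competitors nor adversarial losses. The probability that i.i.d. planar points form a chain was studied by Deuschel and Zeitouni [13]. Lemma 1 is a bound of that kind that tolerates errors and non-identical distributions.

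**Techniques.** Net arguments are standard [14]. Covering a smooth map by nearly affine patches, as in the proof of Theorem 1(b), follows Yomdin [15]. The proof of Lemma 4 uses Nummelin's splitting idea [16].

## 7 Conclusions & Future Work

Under small noise, pairwise Pareto efficient fairness is selective for up to $d$ groups. When $\sigma=c^{-o(1)}$, it excludes almost nothing just beyond $d$ groups, and nothing at all just beyond $2d$. Extending the framework further requires a different objective vector, for instance one that aggregates the gaps.

Our thresholds are asymptotic and the constants are not optimized. They do not apply to the experiments of [1], which use at most five groups. Two questions remain open. The first is the exact threshold for all models when $\sigma=c^{-s}$ with $s>0$. The second is whether the constant in Theorem 3 is optimal for logistic regression.

## A Missing Proofs

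We use two standard facts throughout [14].

- **(F1)** A subset of a ball of radius $r$ in an $m$-dimensional normed space has an $\epsilon$-net made of at most $(1+2r/\epsilon)^m$ of its own points.
- **(F2)** An $m\times k$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt k+t$ with probability at most $e^{-t^2/2}$.

Under Assumption 1, $\Xi$ denotes the matrix with rows $\xi_i$. A set of groups used as a subscript selects the corresponding rows.

### A.1 Proof of Proposition 1

Put $\delta_k=L_{k+1}(w)-L_k(w)\ge0$ and $u_k=\nabla L_{k+1}(w)-\nabla L_k(w)$. The $k$th consecutive penalty has gradient $\delta_ku_k$. If some $\delta_k$ is zero, both convex hulls contain $0$ and the claims are immediate. So assume that all $\delta_k$ are positive.

A point $g$ of a convex hull is its shortest vector exactly when $\langle g',g\rangle\ge\|g\|^2$ for every generator $g'$. Let $g$ be the shortest vector of the reduced hull. Then $\delta_k\langle u_k,g\rangle\ge\|g\|^2\ge0$ for every $k$. The penalty of a pair $i<j$ has gradient $\big(\sum_{k=i}^{j-1}\delta_k\big)\big(\sum_{k=i}^{j-1}u_k\big)$. Its inner product with $g$ is at least $\delta_i\langle u_i,g\rangle\ge\|g\|^2$. Hence $g=g^*(w)$.

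Averaging the vectors $\delta_ku_k$ with weights proportional to $1/\delta_k$ gives $(\nabla L_c-\nabla L_1)/\sum_k\delta_k^{-1}$. The bound follows from $\sum_k\delta_k^{-1}\ge(c-1)^2/\sum_k\delta_k$. Equality holds for $d=1$, $L_i(w)=w(i-1)/(c-1)$ and $\mathcal L(w)=w/2$, at $w=1/2$. ∎

### A.2 Proof of Lemma 1

Condition on $p$. Then $\pi$ is fixed and the $q_i$ are independent. Let $\theta_i=\sup_a\mathbb P(a\le q_i\le a+\tau\mid p_i)$. For $a\in\mathbb R$ and $0<\omega\le1$, splitting the line into intervals of length $\tau$ gives
$$\mathbb E\big[e^{-\omega|q_i-a|/\tau}\mid p\big]\le2\theta_i\sum_{j\ge0}e^{-\omega j}\le\frac{4\theta_i}\omega.$$
Integrate out $q_{\pi(c)},q_{\pi(c-1)},\dots,q_{\pi(2)}$ in this order. Since $\prod_k\omega_k=(c!/c^c)^2\ge e^{-2c}$, we obtain
$$\mathbb E\big[e^{-V/\tau}\mid p\big]\le4^{c-1}e^{2c}\prod_{i\ne\pi(1)}\theta_i\le4^{c-1}e^{2c}\sum_{j=1}^c\prod_{i\ne j}\theta_i.$$
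The $\theta_i$ are independent and have means at most $\theta$. Markov's inequality now gives
$$\mathbb P(V\le3c\tau)\le c\,4^{c-1}e^{5c}\theta^{c-1}\le(C\theta)^{c-1}.\qquad∎$$

### A.3 Proof of Lemma 2

Represent ordered pairs of distinct points of $W$ by triples $(w,v,r)\in B\times B\times[0,2]$. Measure the distance between triples by the largest of the three component distances. By (F1), these triples have an $\epsilon$-net of size at most $(3/\epsilon)^{2d+1}$, where $\epsilon=\tau/(12G)$.

Suppose that $L$ is $G$-regular and that $(\tilde w,\tilde v,\tilde r)$ represents a $\tau$-contraction, with vectors $\tilde x,\tilde y,\tilde p,\tilde q$ as in (1). Fix $i,j$ and put $\alpha=\tilde x_i-\tilde x_j$ and $\beta=\tilde y_i-\tilde y_j$. Then $|\alpha+\tilde r\beta|\le|\alpha|+\tau\tilde r$. If $\alpha\beta>0$, this forces $|\beta|\le\tau$. If $\alpha\beta\le0$, then $|\alpha+\beta|\le|\alpha-\beta|$. In both cases,
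$$|\tilde q_i-\tilde q_j|\le|\tilde p_i-\tilde p_j|+2\tau.\tag{4}$$

Let $(w,v,r)$ be a net point within distance $\epsilon$. Then $|x-\tilde x|_*\le G\epsilon$. For $t\in[0,1]$, the points $w+trv$ and $\tilde w+t\tilde r\tilde v$ lie in $B$ and are within $4\epsilon$ of each other. The integral in (1) thus gives $|y-\tilde y|_*\le5G\epsilon$. Therefore
$$|p-\tilde p|_*+|q-\tilde q|_*\le12G\epsilon=\tau.$$
By (4), $V(p,\tilde q)\le V(p,\tilde p)+c\tau/2$. Using (2) and $|p|_*\le2G$, we get
$$V(p,q)\le V(p,p)+\frac c2\big(\tau+|p-\tilde p|_*+|q-\tilde q|_*\big)\le2G+c\tau\le3c\tau.$$
Lemma 1 and a union bound over the net complete the proof. ∎

### A.4 Proof of Theorem 1

In all three parts $d\le c$. By (F2), the event
$$\mathcal E=\{\|b\|\le3\sqrt c,\ \|\Xi\|\le3\sqrt c\}$$
has probability at least $1-2e^{-c/2}$. On $\mathcal E$, the map $L$ is 7-regular and $|\Xi u|_*\le3\|u\|$ for all $u$.

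**Parts (a) and (c).** The random parts of $p_i$ and $q_i$ are the inner products of $\sigma(b_i,\xi_i)$ with $(1,w-v)$ and $(1,w+v)$. These two vectors have Gram determinant $4(1+\|w\|^2-\langle w,v\rangle^2)\ge4$, and the first has squared norm at most $5$. Given $p_i$, the variable $q_i$ is therefore Gaussian with variance at least $4\sigma^2/5$. So (3) holds with $\theta=\tau/\sigma$.

For (a), apply Lemma 2 with $W=B$, $G=7$ and $\tau=7/c$. The resulting bound is at most $e^{O(c)}c^{2d-(1-s)c}$. Since $2d\le(1-s)c/(1+\eta)$, this is below $e^{-c/2}$ for large $c$.

For (c), take $\tau=\sigma/(e^2C_0)$, which is at least $7/c$ when $C$ is large. The bound becomes $(7e^2C_0^2/\sigma)^{2d+1}e^{-2(c-1)}$. This is below $e^{-c/2}$ when $C$ is large.

**Part (b).** Here we need a smaller net, which covers only the directions in which the unperturbed losses nearly contract.

Condition on $x=L(w)$. Its entries are almost surely distinct, and we let $\pi$ sort them. For $r\in[0,2]$ and $v$ in the convex set $K_r=\{v\in B:w+rv\in B\}$, put
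$$\bar y(v,r)=\int_0^1D\bar L(w+trv)v\,dt,\qquad y(v,r)=\bar y(v,r)+\sigma\Xi v.$$
Let $\mathcal Y$ be the set of vectors that are non-increasing along $\pi$ and have seminorm at most $4$.

Suppose that $\mathcal E$ holds and that $w+rv$ dominates $w$, with $\|v\|=1$. Then $y(v,r)\in\mathcal Y$. Round $r$ down to a multiple of $1/c$. This keeps $v\in K_r$ and changes $y(v,r)$ by at most $1/c$ in $|\cdot|_*$.

*Step 1: covering $\mathcal Y$.* Given a vector of $\mathcal Y$, subtract its median, multiply by $c$, and round toward zero. The result is an integer vector, monotone along $\pi$, with $\ell_1$-norm at most $4c^2$. It is determined by two integer partitions, formed by its positive and its negative entries. An integer $N$ has at most $e^{3\sqrt N}$ partitions. Hence there is a set of $e^{O(c)}$ centers $z$ such that every vector of $\mathcal Y$ is within $1/c$ of one of them in $|\cdot|_*$.

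Since $\sigma\ge1/c$, the dominating direction and its rounded $r$ satisfy
$$|\bar y(v,r)-z|_*\le3\sigma+2/c\le5\sigma\tag{5}$$
for some center $z$.

*Step 2: covering the solutions of (5).* Fix a center $z$ and a multiple $r\le2$ of $1/c$. Partition the unit vectors of $K_r$ into at most $(5/\sqrt\sigma)^d$ cells of diameter at most $\sqrt\sigma$. Let $S$ be the set of solutions of (5) in one cell, and suppose it contains a point $v_0$. Put $A=D\bar L(w+rv_0)$.

The derivative of $\bar y(\cdot,r)$ at $v$ is $D\bar L(w+rv)$. By 1-regularity, all $v,v'\in S$ therefore satisfy
$$|\bar y(v,r)-\bar y(v',r)-A(v-v')|_*\le2\sqrt\sigma\,\|v-v'\|.\tag{6}$$
Define the norm $N(u)=|Au|_*+5\sqrt\sigma\|u\|$. By (5) and (6), every $v\in S$ has $N(v-v_0)\le10\sigma+2\sigma+5\sigma=17\sigma$. By (F1), $S$ has a $(1/c)$-net in the norm $N$ of size at most $(35\sigma c)^d$. On $\mathcal E$, inequality (6) also gives
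$$|y(v,r)-y(v',r)|_*\le N(v-v')\qquad(v,v'\in S).$$

*Step 3: the union bound.* Collect these nets over all centers, values of $r$ and cells. This gives at most $e^{O(c)}(c\sqrt\sigma)^d$ pairs $(v,r)$, and the collection depends on the noise only through $x$.

If $\mathcal E$ holds and $w$ is dominated, then at one of these pairs $y(v,r)$ is within $2/c$ of $\mathcal Y$. By (2), $V(x,y(v,r))\le4+1=5$ at that pair.

Given $x$, the coordinates of $y(v,r)$ are independent Gaussians with variance
$$\sigma^2\Big(1-\frac{\langle w,v\rangle^2}{1+\|w\|^2}\Big)\ge\frac{\sigma^2}2.$$
Apply Lemma 1 conditionally on $x$, with $p=x$, $q=y(v,r)$, $\tau=2/c$ and $\theta=\tau/\sigma$. The probability that $\mathcal E$ holds and $w$ is dominated is at most
$$e^{O(c)}(c\sqrt\sigma)^d(\sigma c)^{-(c-1)}\le e^{O(c)}c^{(1-s/2)d-(1-s)c}.$$
The inequality holds because the left side is non-increasing in $\sigma$. By hypothesis $(1-s/2)d\le(1-s)c/(1+\eta)$, so the bound is below $e^{-c/2}$ for large $c$. ∎

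### A.5 Proof of Theorem 2

**Part (a).** At a prescribed interior point $w$, the matrix $DL(w)=D\bar L(w)+\sigma\Xi$ almost surely has rank $c$. Then $L(B)$ contains a neighborhood of $L(w)$. So some $w'$ has $L(w')=L(w)-\epsilon\mathbf 1$ with $\epsilon>0$, and this $w'$ dominates $w$. By Fubini's theorem, the set of points where the rank is below $c$ almost surely has measure zero. It contains every interior PEF model.

**Part (b).** We use the direction of the move to control one set of groups, and its starting point to control the others.

Let $I$ consist of the first $k=c-d+1\le d$ groups and $J$ of the other $d-1$. Put $\bar L_i(w)=\sqrt k\,w_i$ for $i\in I$, and $\bar L_j=0$ for $j\in J$. This map is 1-regular by the Cauchy–Schwarz inequality.

Let $v$ be a unit vector orthogonal to all $\xi_j$ with $j\in J$, and let $y=DL\,v$. Choose the sign of $v$ so that $\sum_iy_i\le0$. Then $y_J=0$, and almost surely $y_i\ne0$ for all $i\in I$. Set
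$$z_i=-\frac18\Big(\operatorname{sign}y_i+\frac{y_i}{\|y\|_\infty}\Big),\qquad i\in I.$$
Thus $1/8\le|z_i|\le1/4$, and $z_i$ is a strictly decreasing function of $y_i$.

Let $w$ be supported on the first $k$ coordinates and satisfy $L_I(w)=z$. This is the linear system $(\sqrt k\,I_k+\sigma\Xi_0)w=z-\sigma b_I$, where $\Xi_0$ is the leading $k\times k$ block of $\Xi$. With probability $1-o(1)$ we have $\sigma\|b\|_\infty=o(1)$ and, by (F2), $\sigma\|\Xi_0\|=o(\sqrt k)$. In that case $\|w\|\le1/4+o(1)$.

The point $w$ depends only on the line $\mathbb Rv$ and on the noise of the groups in $I$. Given these, rotational invariance shows that $\xi_j/\|\xi_j\|$ is uniform on the unit sphere of $v^\perp$ for each $j\in J$. Hence
$$\mathbb P\big(|\langle\xi_j,w\rangle|>t\|\xi_j\|\|w\|\big)\le2e^{-(d-1)t^2/2}.$$
Take $t=2\sqrt{(\log c)/(d-1)}$, and bound $\|\xi_j\|$ by (F2). With probability $1-o(1)$, every $j\in J$ has $|L_j(w)|=O(\sigma\sqrt{\log c})<1/8$.

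It follows that $(L_i(w)-L_j(w))(y_i-y_j)<0$ for every pair of groups with $y_i\ne y_j$. Since $L$ is affine, a short step from $w$ along $v$ strictly shrinks these gaps. It preserves the other gaps and does not increase $\mathcal L$. So $w$ is dominated.

**Part (c).** We plant many independent candidates for dominating one point.

*Construction.* Write $w=(t,u)\in\mathbb R\times\mathbb R^{d-1}$ and prescribe $w^\circ=(1/2,0)$. Split the groups into a set $J$ of size $d-1$ and a set $I$ of size $k=c-d+1$. Note that $d=\Theta(c)$.

Put $\delta=\sqrt{\sigma\log c}$. Choose $N\ge(8\delta)^{-(d-1)}$ points $u_\nu$ of norm at most $1/4$, with pairwise distances above $2\delta$. Let $\psi$ be a smooth radial function that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. We take its value and its first two derivatives to be bounded by absolute constants.

Draw independent vectors $z_\nu$ uniformly from $[-\delta^2,\delta^2]^I$. Let $a_j=3$ for $j\in J$, and draw $a_i$ independently and uniformly from $[1,2]$ for $i\in I$. Define
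$$F(u)=\sum_{\nu=1}^N\psi\Big(\frac{u-u_\nu}\delta\Big)\Big(\delta\sqrt{d-1}\,(u-u_\nu),\ z_\nu\Big)\in\mathbb R^J\times\mathbb R^I,$$
$$\bar L(t,u)=\kappa\big[2t\,a+(1-2t)F(u)\big]+\Lambda\|w\|^2\mathbf 1.$$
The terms of $F$ have disjoint supports. On the support of a term, its vector factor has seminorm at most $\delta^2$, first derivative at most $\delta$, and second derivative zero. So $F$ is $O(1)$-regular, and $\bar L$ is 1-regular for a small absolute constant $\kappa>0$.

We choose $\Lambda$ large enough that every $\bar L_i$ is convex. The $\Lambda$ term does not affect the gaps. It can only favor our candidates, which will have norm at most $1/2=\|w^\circ\|$. We omit it from now on.

*The candidates.* Let $e(w)=\sigma(b+\Xi w)$. With probability $1-o(1)$, both $\|b_J\|$ and $\|\Xi_J\|$ are at most $3\sqrt d$. Then, for every $\nu$, the affine equation
$$\kappa\delta\sqrt{d-1}\,(u-u_\nu)+e_J(0,u)=0$$
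has a unique solution $u$, and $\|u-u_\nu\|=O(\sigma/\delta)=o(\delta)$. The point $w_\nu=(0,u)$ depends only on the noise of the groups in $J$. It satisfies
$$L_J(w_\nu)=0,\qquad L_I(w_\nu)=\kappa z_\nu+e_I(w_\nu).$$

Call $\nu$ *good* if $\|e_I(w_\nu)\|_\infty\le3\sigma\sqrt{\log c}$. Given the noise of the groups in $J$, each $\nu$ fails to be good with probability $O(1/c)$. By Markov's inequality, at least $N/2$ indices are good with probability $1-o(1)$.

Now condition on $a$ and on all the noise. For good $\nu$ and large $c$, the vectors $L_I(w_\nu)$ are independent, and each has density $(2\kappa\delta^2)^{-k}$ throughout $[-\sigma,\sigma]^I$.

*The success probability.* Let $x=L(w^\circ)=\kappa a+e(w^\circ)$, and let $\Delta_1,\dots,\Delta_{k-1}$ be the gaps between consecutive sorted entries of $x_I$. Let $S$ be the set of $x'\in[-\sigma,\sigma]^I$ with $|x_i'-x_j'|\le|x_i-x_j|$ for all $i,j\in I$.

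It suffices to impose these constraints on consecutive pairs. Choosing the coordinates in sorted order and using $\sigma\ge1/c$, we get
$$\operatorname{vol}(S)\ge2\sigma\prod_{l=1}^{k-1}\min\{\Delta_l,\sigma\}\ge c^{-k}e^{-Y},\qquad Y=\sum_{i<j\in I}\log_+\frac1{c|x_i-x_j|}.$$
Before conditioning, each difference $x_i-x_j$ has density at most $1/\kappa$. So each term of $Y$ has mean at most $2/(\kappa c)$, and $\mathbb EY\le c/\kappa$. Thus $Y\le c\log\log c$ with probability $1-o(1)$.

In that case each good $\nu$ has $L_I(w_\nu)\in S$ with probability at least $c^{-(1-s)k-o(c)}$, independently of the others. The number of good indices is at least $c^{sd/2-o(c)}$, and
$$\frac{sd}2-(1-s)k=\Big(1-\frac s2\Big)d-(1-s)(c+1)\ge\eta(1-s)c-1.$$
Therefore some $\nu$ succeeds with probability $1-o(1)$.

*Domination.* At a successful $w_\nu$, the gaps within $J$ vanish, and the gaps within $I$ are no larger than at $w^\circ$. With probability $1-o(1)$ we have $\|e(w^\circ)\|_\infty=o(1)$. Then the gaps between $I$ and $J$ fall from at least $\kappa-o(1)$ to at most $\sigma$, and so does the average loss. Hence $w_\nu$ dominates $w^\circ$.

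Averaging over $a$ and the $z_\nu$ gives a deterministic $\bar L$ for which this happens with probability $1-o(1)$. ∎

### A.6 Proof of Lemma 3

Each vector in Definition 3 has coordinates $F_i=\frac1n\sum_kf(X_{ik})$, where $f(X)$ is one of
$$\ell(\langle w,X\rangle),\qquad\ell'(\langle w,X\rangle)\langle u,X\rangle,\qquad\ell''(\langle w,X\rangle)\langle u,X\rangle\langle v,X\rangle.$$

*Means.* The derivatives $\ell',\ell'',\ell'''$ are bounded, so $\|\nabla f(X)\|\le C(1+|\langle u,X\rangle|)(1+|\langle v,X\rangle|)$. Hence $\mu\mapsto\mathbb Ef(\mu+\rho Z)$ is $O(1)$-Lipschitz on the ball of radius $R$. This gives $|\mathbb EF_i-\mathbb EF_1|\le C\lambda$, and so $|\mathbb EF|_*\le C\lambda$.

*Fluctuations.* The variables $f(X_{ik})$ are independent and have sub-exponential norms $O(1)$. Fix signs $\varepsilon_i\in\{\pm1\}$. Bernstein's inequality [14] gives
$$\mathbb P\Big(\frac1c\sum_i\varepsilon_i(F_i-\mathbb EF_i)>t\Big)\le2\exp\big(-cn\min\{t,t^2\}/C\big).$$
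For $t=C_1\sqrt{(\log c)/n}$ with $C_1\ge1$, this is at most $2c^{-C_1c/C}$, because $n\ge\log c$.

Take a union bound over the three forms of $f$, the $2^c$ sign patterns, and a net of triples $(w,u,v)$ with mesh $c^{-3-M}$. Since $d\le c$, there are $c^{O(c)}$ cases. For large $C_1$, we get $|F-\mathbb EF|_*\le t$ on the whole net with probability at least $1-e^{-3c}$.

By (F2), all $\|Z_{ik}\|$ are at most $c$, except with probability $cn\,e^{-\Omega(c^2)}$. On this event, each $F_i$ and each $\mathbb EF_i$ is $O(c^3)$-Lipschitz in $(w,u,v)$. Passing from the net to all triples therefore adds only $O(c^{-M})=O(1/n)$. ∎

### A.7 Proof of Lemma 4

Fix $w$ and $w'=w+rv$ in $W_\gamma$. Project the examples onto a plane containing $w$ and $v$, adding a dummy Gaussian coordinate if $d=1$. We may thus assume that $d=2$. The parameter $\vartheta=(w,v,r)$ then lies in the compact set
$$\mathcal K=\{(w,v,r):\ \|v\|=1,\ 0\le r\le2,\ w\in W_\gamma,\ w+rv\in W_\gamma\}.$$
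We have $n(x_i,y_i)=\sum_k\Phi_\vartheta(X_{ik})$, where
$$\Phi_\vartheta(X)=\Big(\ell(\langle w,X\rangle),\ \langle v,X\rangle\int_0^1\ell'(\langle w+trv,X\rangle)\,dt\Big).$$
This map is smooth in $(\vartheta,X)\in\mathbb R^5\times\mathbb R^2$.

*Step 1: non-degeneracy.* Let $\vartheta\in\mathcal K$, and suppose that $\langle(\alpha,\alpha'),\Phi_\vartheta(X)\rangle$ is constant in $X$. Then its gradient and Hessian at $X=0$ vanish. Since $\ell'(0)$ and $\ell''(0)$ are nonzero,
$$\alpha w+\alpha'v=0,\qquad\alpha ww^\top+\alpha'(vw^\top+wv^\top+rvv^\top)=0.$$
Substituting the first equation into the second gives $\alpha\,w(w+rv)^\top=0$. Both vectors are nonzero, so $\alpha=0$, and then $\alpha'=0$.

The partial derivatives of $\Phi_\vartheta$, taken over all $X$, therefore span $\mathbb R^2$. Let $\Psi_\vartheta(X,X')$ be the sum $\Phi_\vartheta(X)+\Phi_\vartheta(X')$, written in the coordinates $(p,q)=(x-y,x+y)$. Its derivative has rank two at some point $(X,X')$.

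*Step 2: a uniform component.* Fix $\vartheta_0\in\mathcal K$ and such a point. Together with $\vartheta$ and two suitable coordinates of $(X,X')$, the map $\Psi$ forms a local diffeomorphism there. Its image contains a product of a neighborhood of $\vartheta_0$ and two axis-parallel squares. On a small enough such product, the inverse is bounded and its Jacobian determinant is bounded away from zero.

The joint density of two examples is bounded below on bounded sets, uniformly over centers of norm at most $R$. By a change of variables, for all $\vartheta$ near $\vartheta_0$ the law of $\Psi_\vartheta$ is at least a fixed positive multiple of Lebesgue measure on the first square.

By compactness of $\mathcal K$, there are $\beta,\epsilon>0$, depending only on $R,\rho,\gamma$, with the following property. For every $\vartheta\in\mathcal K$ and all admissible centers, the law of $\Psi_\vartheta$ is a mixture that gives weight $\beta$ to the uniform law on some axis-parallel square of side $\epsilon$.

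*Step 3: summation.* Arrange the examples of group $i$ into $\lfloor n/2\rfloor\ge n/3$ pairs. Generate the contribution of each pair by first choosing its mixture component. Let $N$ count the pairs that use the uniform component. Chernoff's bound gives $\mathbb P(N<\beta n/6)\le e^{-\beta n/24}$.

Condition on the component choices and on all contributions, except the $q$-coordinates of these $N$ pairs. This determines $p_i$. It leaves $nq_i$ equal to a constant plus a sum of $N$ independent variables, each uniform on an interval of length $\epsilon$.

By Ball's theorem [17], every hyperplane section of a unit cube has volume at most $\sqrt2$. So this sum has density at most $\sqrt2/(\epsilon\sqrt N)$. When $N\ge\beta n/6$, every interval of length $\tau$ thus has conditional probability at most $C\tau\sqrt n$ for $q_i$. Conditioning on $p_i$ alone can only decrease the expected supremum in (3), which proves the lemma. ∎

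### A.8 Proof of Theorem 3

Take $G$ from Lemma 3 and put $\tau=G/c$. By Lemma 4 and the hypotheses, (3) holds on $W_\gamma$ with
$$\theta=O\Big(\frac{\lambda\sqrt n+\sqrt{\log c}}c\Big)+\frac1c=O(c^{s-1}).$$
The bound of Lemma 2 is then $e^{O(c)}c^{2d-(1-s)c}$, which is at most $e^{-2c}$ for large $c$. Together with Lemma 3, this shows that $W_\gamma$ contains no $\tau$-contraction with probability at least $1-e^{-c}$. This proves the first claim.

Now let $\mathcal L(w)<\mathcal L(0)-\gamma\|\nabla\mathcal L(0)\|$. By convexity, every $u$ with $\|u\|<\gamma$ satisfies
$$\mathcal L(u)\ge\mathcal L(0)-\gamma\|\nabla\mathcal L(0)\|>\mathcal L(w).$$
Hence $w$ lies in $W_\gamma$, and so would any model that dominates it. By the first claim, no such model exists. ∎
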